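\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Pareto Efficient Mixed Nash Implementation\\ Via Square-Root Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players with complete information and von Neumann--Morgenstern utilities in $[0,1]$ choose a lottery over $n$ alternatives, without transfers. Babichenko and Schulman showed that $n$-bit approval ballots suffice to make all pure Nash equilibria of an anonymous mechanism approximately Pareto efficient. We determine the ballot length that is needed when all \emph{mixed} equilibria must be approximately efficient, and a pure equilibrium is not required to exist. For every fixed additive error $0<\eps<\frac12$ it is $\Theta(\sqrt n)$ bits, whereas $\log_2 n$ bits suffice for $\eps=\frac12$. The lower bound holds for every finite anonymous mechanism. The upper bound holds even when efficiency is measured against all lotteries.
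\end{abstract}

\section{Introduction}

How much must two players tell a mechanism so that all its equilibria are efficient? If one of them is a dictator, he only has to name an alternative. The question becomes substantial when the players must be treated alike. For $n$ alternatives, Babichenko and Schulman~\cite{BS} gave a symmetric variant of approval voting that always has a pure Nash equilibrium, and whose pure equilibria are all approximately Pareto efficient. They stress that it asks for just one bit per alternative, and they leave its mixed equilibria as an open question. To be efficient against lotteries as well, with an error of about $1/k$, their ballot grows to order $n^k$ bits.

This paper determines how short the ballot can be once mixed equilibria are taken into account. We keep the setting of~\cite{BS}: two players, complete information, utilities in $[0,1]$, lottery outcomes and no transfers. We consider finite one-shot mechanisms with two properties:
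\begin{itemize}
\item[(i)] The mechanism is anonymous.
\item[(ii)] For all utilities, the expected payoffs of every mixed Nash equilibrium are $\eps$-Pareto efficient: no alternative improves on them by more than $\eps$ for both players.
\end{itemize}
Property (ii) covers more equilibria than the requirement of~\cite{BS}. On the other hand, we rely on Nash's theorem for existence, and do not ask that some equilibrium be pure.

Our main result is that for every fixed $0<\eps<\frac12$, the shortest ballot compatible with (i) and (ii) has $\Theta(\sqrt n)$ bits. Thus a vanishing fraction of a bit per alternative is enough to exclude every inefficient equilibrium. The upper bound is attained by the \emph{halving mechanism}, in which each ballot contains plans for games where the players take turns discarding half of the alternatives. Its correlated equilibria are $\eps$-efficient too. A more elaborate version, still with $O(\sqrt n)$ bits for fixed $\eps$, brings all mixed Nash equilibria within $\eps$ of the Pareto frontier of lotteries.

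The lower bound cannot come from counting equilibria, since even a small game form has a continuum of mixed profiles. We use a fixed point argument to produce an equilibrium whose outcome is spread thinly over many compromise alternatives. We then show that short ballots cannot sustain such an equilibrium, because one of the players could steer the outcome from the compromises to his own favourites.

Section~\ref{sec:rl} reviews earlier work. Section~\ref{sec:main} presents the halving mechanism and the two bounds, with an application to bargaining. Section~\ref{sec:front} constructs the mechanism for the Pareto frontier. Section~\ref{sec:dis} explains why existence of pure equilibria has to be given up, and lists open questions.

\subsection{Related Literature}\label{sec:rl}

\subsubsection{Two-Player Implementation}

Hurwicz and Schmeidler~\cite{HS} showed that exact, deterministic, Pareto efficient Nash implementation with two players forces a dictatorship. Lotteries offer several ways out. N\'u\~nez and Laslier~\cite{NL} use approval voting with partially honest players, and Babichenko and Schulman~\cite{BS}, the work closest to ours, remove the honesty assumption. Laslier, N\'u\~nez and Sanver~\cite{LNS} use simultaneous vetoes under strict preferences. These results concern pure equilibria, and the symmetric mechanisms among them use about $n$ bits per player.

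Abreu and Matsushima~\cite{AM} and Chen, Kunimoto, Sun and Xiong~\cite{CKSX} control mixed equilibria with finite mechanisms, using fines or transfers and messages that describe entire types. Our mechanism borrows two ideas from this area. The auction of fractions of dictatorship is due to Moulin~\cite{Mo}, who used it in a sequential implementation of the Kalai--Smorodinsky solution. Small probabilities were used by Glazer and Perry~\cite{GP} in connection with backward induction, and by~\cite{AM,BS} to make otherwise idle parts of a message matter.

\subsubsection{Communication}

The size of the message space in Nash implementation was studied by Reichelstein and Reiter~\cite{RR} and Segal~\cite{Se07,Se10}. Their lower bounds regard a pure message profile as a certificate for the outcome, so they do not apply when equilibria may all be mixed. Segal~\cite{Se10} also saves communication by using several stages, whereas our ballots are cast once and simultaneously. We know of no earlier mechanism satisfying (i) and (ii) with $o(n)$ bits for $\eps<\frac12$, and of no earlier lower bound for this problem.

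Several of our tools are known. Strategies in an alternating tree have square-root size, as in the analysis of alpha-beta pruning~\cite{KM}. Replacing a mixed strategy by a small sample goes back to~\cite{Al,LMM}. Sampling also gives the square-root bound for testing equality with simultaneous messages~\cite{BK}, a problem with private inputs and no incentives. Lemma~\ref{lem:pin} is an entropy version of the bit-fixing method of Unruh~\cite{Un}. Section~\ref{sec:front} uses a quadratic scoring rule, and a hide-and-seek game that forces randomization as in~\cite{DGP}.

\section{Halving Mechanism}\label{sec:main}

The alternatives are $[n]$, with $n\ge2$. Lotteries are vectors in $\mathbb R^n$. We write $e_j$ for the lottery that selects $j$, and $d$ for the uniform lottery. Player $i\in\{1,2\}$ has a utility vector $u_i\in[0,1]^n$, and $u_i(p)=u_i\cdot p$ for every $p\in\mathbb R^n$. His opponent is $-i$.

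An \emph{anonymous mechanism} is a finite set $S$ of ballots and a map $f$ from $S\times S$ to lotteries with $f(s_1,s_2)=f(s_2,s_1)$. Its \emph{ballot length} is $\log_2|S|$. We extend $f$ bilinearly to mixed strategies. A ballot is \emph{used} by a player in an equilibrium if he casts it with positive probability.

As in~\cite{BS}, a payoff vector $x$ is \emph{$\eps$-Pareto efficient} if no alternative $j$ satisfies $u_i(j)>x_i+\eps$ for both $i$. It is \emph{$\eps$-close to the Pareto frontier} if no lottery does so. We apply these terms to an equilibrium through its expected payoffs.

\begin{example}\label{ex:rd}
In random dictatorship each player names an alternative and a fair coin decides between them. In every equilibrium player $i$ gets at least $\frac12\max_j u_i(j)$, so the payoffs are $\frac12$-close to the frontier. For three alternatives with utilities $(1,0)$, $(0,1)$ and $(0.99,0.99)$, the equilibrium payoffs are $(\frac12,\frac12)$.
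\end{example}

To do better, a mechanism must find a compromise that neither player would name himself. The following game does this with short strategies.

\subsection{The halving game}\label{sec:game}

Let $D$ be the least integer with $4^D\ge n$, and let $H=2D+2$. Label the leaves of the complete binary tree of depth $2D$ by alternatives, using each at least once. The game starts at the root and has $H$ steps. The \emph{proposer} moves at odd steps and the \emph{responder} at even steps.
\begin{itemize}
\item At steps $1,\dots,2D$ the mover either chooses a child of the current node or \emph{quits}. Quitting is not allowed at step~1.
\item At the last two steps the mover either approves the current leaf or quits.
\end{itemize}
If both approve, the outcome is the label of the leaf. If player $i$ quits at step $h$, the outcome is a \emph{quit lottery} $Y_i(h)$. A \emph{copy} of the game is an assignment of the two roles together with a rule that specifies the quit lotteries.

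A \emph{position} is a step together with the current node. A \emph{plan} for a role prescribes a move at each position of that role that the plan's own earlier moves do not exclude. The number of such positions doubles only when the opponent chooses a child. Hence a plan has fewer than $3\cdot2^D<6\sqrt n$ positions, and listing its moves in breadth-first order takes at most $12\sqrt n$ bits.

The \emph{dummy} is an opponent who chooses children uniformly at random, approves every leaf and never quits.

\begin{definition}
A mechanism \emph{embeds} a copy $\Gamma$ if some entries of ballots are freely chosen plans for $\Gamma$, and each such plan affects the outcome only by being played in $\Gamma$. It is played against the opponent's plans for $\Gamma$ with some probabilities, and against the dummy with positive probability. These probabilities and the quit lotteries may depend on the two ballots, but not on the plans in them.
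\end{definition}

\begin{lemma}\label{lem:noquit}
Fix a correlated equilibrium (for instance, a mixed Nash equilibrium) of a mechanism that embeds $\Gamma$, and a leaf with label $j$. Suppose that for every pair of used ballots and both $i$,
\begin{equation}\label{eq:wit}
u_i(Y_i(1))<u_i(Y_i(2))<\dots<u_i(Y_i(H))<u_i(j).
\end{equation}
Then no plan for $\Gamma$ in a used ballot quits at a position on the path to this leaf, including the two positions at the leaf.
\end{lemma}

\begin{proof}
We use backward induction on the step $h$. Suppose a used plan of player $i$ quits on the path at step $h$. If $h\ge H-1$, let it approve instead. If $h\le H-2$, let it move along the path instead, and quit at step $h+2$ whatever happens at step $h+1$.

The change matters only when play reaches the position in question. In that case the opponent does not quit at step $h+1$, if there is such a step: the dummy never quits, and a used plan does not by induction. So the outcome $Y_i(h)$ is replaced by $j$ or by $Y_i(h+2)$, which is better for $i$ by~\eqref{eq:wit}. Against the dummy the position is reached with positive probability. The changed ballot is therefore strictly better against every used ballot of the opponent, contradicting equilibrium.
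\end{proof}

The lemma does not say that play follows the path. We need only its conclusion for step~2: a proposer who makes the first move towards $j$ is sure to get his own chance to quit.

\subsection{The optimal ballot length}

Fix a positive integer $K$ and put $\rho=1/K$. In the \emph{halving mechanism} $\mathcal H_K$, a ballot of player $i$ consists of
\begin{itemize}
\item a \emph{favourite} $t_i\in[n]$;
\item a \emph{bid} in $\{0,\rho,\dots,1-\rho\}$, and a proposer plan for this bid;
\item a responder plan for each of the $K$ possible bids.
\end{itemize}
Write $X_i(y)=y\,e_{t_i}+(1-y)d$. The game \emph{at bid $\theta$} has the quit lotteries
\[
Y_i(h)=X_i(\theta+\rho h/H).
\]
With probability $1-\rho$ the higher bidder becomes the proposer, with ties broken by a fair coin, and the game at his bid is played according to the submitted plans. With probability $\rho$ the mechanism holds a \emph{trial}: it draws uniformly one of the favourites and plans on the two ballots. A favourite that is drawn becomes the outcome, and a plan that is drawn is played in its game against the dummy.

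If neither utility is constant, define
\[
L_i(y)=y\max_j u_i(j)+(1-y)u_i(d).
\]
Let $\kappa$ be the largest $y\in[0,1]$ such that some alternative $j$ has $u_i(j)\ge L_i(y)$ for both $i$, and let $\kappa=0$ if there is no such $y$.

\begin{theorem}\label{th:up}
Let $0<\eps<1$ and $K=\lceil3/\eps\rceil$. The mechanism $\mathcal H_K$ is anonymous and has ballot length $O(\sqrt n/\eps)$. All its correlated equilibria, and in particular all its mixed Nash equilibria, are $\eps$-Pareto efficient. If neither utility is constant, each of them gives player $i$ at least $L_i(\kappa)-\eps$.
\end{theorem}

The dependence on $n$ cannot be improved.

\begin{theorem}\label{th:low}
For every $0<\eps<\frac12$ there is $c_\eps>0$ with the following property. If all mixed Nash equilibria of an anonymous mechanism for $n$ alternatives are $\eps$-Pareto efficient for all utilities, then its ballot length is at least $c_\eps\sqrt n$.
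\end{theorem}

The proofs are in Sections~\ref{sec:pf-up} and~\ref{sec:pf-low}. Together with Example~\ref{ex:rd} they give the following.

\begin{corollary}\label{cor}
The least ballot length compatible with (i) and (ii) is $\Theta(\sqrt n)$ for every fixed $0<\eps<\frac12$, and is at most $\log_2n$ for $\eps\ge\frac12$.
\end{corollary}

\subsection{Bargaining}

The guarantee $L_i(\kappa)$ is a finite analogue of the Kalai--Smorodinsky solution, with the uniform lottery as the status quo. Consider the pie of~\cite[Section 2.3]{BS}, whose alternatives are the pairs $(a/k,b/k)$ with nonnegative integers $a+b\le k$. As the grid becomes fine and the error vanishes, the pure equilibria of the approval mechanism give a player anything from about $0.39$ to about $0.61$. Here $L_1=L_2$ and $L_i(\kappa)\ge\lfloor k/2\rfloor/k$. So every correlated equilibrium of the mechanism in Theorem~\ref{th:up} gives both players at least $\frac12-\frac1{2k}-\eps$.

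\subsection{Pareto frontier}

Treating lotteries on two alternatives as new alternatives would square their number, and Theorem~\ref{th:up} would then give a ballot of linear length. This loss can be avoided.

\begin{theorem}\label{th:front}
For every $n$ and $0<\eps<1$ there is an anonymous mechanism of ballot length $O(\sqrt n/\eps^2)$ all of whose mixed Nash equilibria are $\eps$-close to the Pareto frontier, for all utilities.
\end{theorem}

The proof is in Section~\ref{sec:front}. Closeness to the frontier implies $\eps$-Pareto efficiency, so Corollary~\ref{cor} holds for this stronger notion as well.

\subsection{Proof of Theorem~\ref{th:up}}\label{sec:pf-up}

Anonymity is clear, and a ballot consists of $K+1$ plans and $O(\log(nK))$ further bits. If a utility is constant, every outcome is $\eps$-Pareto efficient. Otherwise it suffices to prove the guarantee, because every alternative $j$ has $u_i(j)\le L_i(\kappa)$ for some $i$.

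Fix a correlated equilibrium. The vector $e_{t_i}$ always enters the outcome with a positive coefficient that does not depend on $t_i$. So every used favourite is a best alternative of its owner, and $u_i(X_i(y))=L_i(y)$. The function $L_i$ is strictly increasing, with slope at most~1.

Let player $i$ deviate to a ballot that names a best alternative, bids $\theta$, and quits at the first opportunity in every plan. If he becomes the responder, the winning bid is at least $\theta$, and he gets at least $L_i(\theta)$. We choose $\theta$ and his first move as proposer as follows.

\emph{Case 1: $\kappa>\rho$.} Let $j$ attain $\kappa$, and let $\theta$ be the largest bid with $\theta+\rho<\kappa$. Then $\theta\ge\kappa-2\rho$, and~\eqref{eq:wit} holds in the game at bid $\theta$ with proposer $i$. Let him move towards a leaf labelled $j$. By Lemma~\ref{lem:noquit} the opponent does not quit at step~2. So player $i$ quits at step~3 and gets at least $L_i(\theta)$.

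\emph{Case 2: $\kappa\le\rho$.} Let $\theta=0$, with any first move. Whoever quits in the game at bid $0$, the outcome puts weight at least $1-\rho$ on $d$. So player $i$ gets at least $L_i(0)-\rho$.

In both cases he gets at least $L_i(\kappa)-2\rho$ when there is no trial. His equilibrium payoff is therefore at least $L_i(\kappa)-3\rho$. \qed

\subsection{Proof of Theorem~\ref{th:low}}\label{sec:pf-low}

Let $N=|S|$. A constant mechanism fails when both players want only its least likely alternative, so $N\ge2$. It is therefore enough to treat large $n$. Put
\[
\alpha=\tfrac13\left(\tfrac12-\eps\right),\qquad \xi=\alpha^2/16,
\]
and fix an integer $M$, depending only on $\eps$, such that
\begin{equation}\label{eq:M}
\xi\ln M\ge1+\ln2+\ln(1+1/\xi).
\end{equation}

For $u\in[0,1]^n$ let $v(u)=\max_\sigma\min_s u\cdot f(\sigma,s)$, where $\sigma$ ranges over mixed strategies. In every Nash equilibrium player $i$ gets at least $v(u_i)$. The function $v$ is continuous, monotone and positively homogeneous. Anonymity and the minimax theorem give
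\begin{equation}\label{eq:dual}
v(u)+v(\one-u)=1.
\end{equation}
Call a set $B\subseteq[n]$ \emph{strong} if $v(\one_B)>\frac12$. By~\eqref{eq:dual} and monotonicity, two disjoint sets cannot both be strong. A partition $(A_1,G,A_2)$ of $[n]$ is \emph{balanced} if neither $A_1$ nor $A_2$ is strong. In that case $v(\one_{A_i\cup G})\ge\frac12$ for both $i$. The alternatives in $A_i$ will be good only for player $i$, and those in $G$ will be the compromises.

We first find many balanced partitions in which $G$ is sparse.

\begin{lemma}\label{lem:col}
Let $M\ge1$, and colour the alternatives independently and uniformly with $1,\dots,3M$. For some $r\in\{M+1,\dots,2M\}$, the partition
\[
A_1=\{\text{colour}<r\},\qquad G=\{\text{colour}=r\},\qquad A_2=\{\text{colour}>r\}
\]
is balanced with probability at least $1/(3M)$.
\end{lemma}

\begin{proof}
The lowest, middle and highest $M$ colours define three disjoint, identically distributed sets. Each is thus strong with probability at most $\frac13$. With probability at least $\frac13$, neither the lowest nor the highest is strong. In that event take the largest $r\in\{M+1,\dots,2M\}$ for which $A_1$ is not strong. If $r=2M$, then $A_2$ is the highest set. If $r<2M$, then $A_1\cup G$ is strong. Either way $A_2$ is not strong. One of the $M$ values of $r$ therefore works with probability at least $1/(3M)$.
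\end{proof}

The next lemma produces an equilibrium whose outcome is thinly spread over $G$.

\begin{lemma}\label{lem:fix}
For every balanced partition with $G\ne\emptyset$ there are utilities and a mixed Nash equilibrium $(\sigma_1,\sigma_2)$, with outcome $p=f(\sigma_1,\sigma_2)$, such that
\begin{enumerate}
\item $u_i$ equals $1$ on $A_i$, equals $0$ on $A_{-i}$, and is at most $1-\alpha$ on $G$;
\item the set $J=\{j\in G:p_j\le2/|G|\}$ has $p(J)\ge\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside $G$, define the utilities as required. For $w\in[0,1]^G$ and $\lambda\in[0,1]$ put $\lambda_1=\lambda$, $\lambda_2=1-\lambda$, and
\[
u_i(j)=(1-\alpha)\bigl(w_j+(1-w_j)\lambda_i\bigr)\qquad(j\in G).
\]
A tuple $(\sigma_1,\sigma_2,w,\lambda)$ determines $p$ and the payoffs $x_i=u_i(p)$ continuously. Map it to the set of all $(\sigma_1',\sigma_2',w',\lambda')$ such that $\sigma_i'$ is a best reply to $\sigma_{-i}$ under $u_i$, each $w_j'$ maximizes $w_j'(2/|G|-p_j)$, and $\lambda'$ maximizes $\lambda'(x_2-x_1)$. This correspondence has a closed graph and nonempty convex values. Take a fixed point, by Kakutani's theorem.

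Some $j\in G$ has $p_j<2/|G|$, hence $w_j=1$ and utilities $(1-\alpha,1-\alpha)$. By efficiency, $\max(x_1,x_2)\ge1-\alpha-\eps=\frac12+2\alpha$. If $x_1=x_2$, this gives $x_1+x_2\ge1+\alpha$. If $x_i<x_{-i}$, then $\lambda_i=1$, so $u_i\ge(1-\alpha)\one_{A_i\cup G}$ and $x_i\ge(1-\alpha)/2$. Again $x_1+x_2\ge1+\alpha$.

For $j\in G\setminus J$ we have $w_j=0$. So $u_1+u_2\le1$ outside $J$, and $x_1+x_2\le1+p(J)$.
\end{proof}

Draw a partition as in Lemma~\ref{lem:col}, \emph{conditioned} on being balanced and on $|G|\ge n/(6M)$. Before conditioning, $|G|$ is binomial with mean $n/(3M)$. So for large $n$ the conditioning event has probability at least $1/(6M)$. To each partition attach fixed utilities and an equilibrium from Lemma~\ref{lem:fix}. Put
\[
\beta=12M/n,\qquad\eta=\sqrt{2\beta/\alpha}.
\]
Then $p_j\le\beta$ on $J$. The square root enters in the next lemma: part of the outcome stays spread at scale $\eta$ even after one of the two ballots is fixed. For a lottery $y$, let $y^\circ$ be the vector with $y_j^\circ=y_j$ if $j\in J$ and $y_j\le\eta$, and $y_j^\circ=0$ otherwise.

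\begin{lemma}\label{lem:light}
For each partition, with $s_i$ drawn from $\sigma_i$,
\[
\E\|f(\sigma_1,s_2)^\circ\|_1+\E\|f(s_1,\sigma_2)^\circ\|_1\ge\alpha/2.
\]
\end{lemma}

\begin{proof}
Fix $j\in J$. The events $f_j(\sigma_1,s_2)>\eta$ and $f_j(s_1,\sigma_2)>\eta$ are independent, and each has probability at most $p_j/\eta$. Splitting $p_j=\E f_j(s_1,s_2)$ according to whether the first fails, the second fails, or both hold, we get
\[
p_j\le\E f(\sigma_1,s_2)_j^\circ+\E f(s_1,\sigma_2)_j^\circ+p_j^2/\eta^2.
\]
Sum over $J$, and use $p(J)\ge\alpha$ and $\sum_{j\in J}p_j^2\le\beta$.
\end{proof}

After averaging over the partition, one of the two terms is at least $\alpha/4$. Assume that it is the first. For the second, exchange the players in what follows.

Let $k=\lceil\ln N/(2\xi^2)\rceil$. Given the partition, draw $k$ independent ballots from $\sigma_2$, and let $T$ be their empirical distribution. Put $q=f(\sigma_1,T)$, and let $\ell$ be the average of $f(\sigma_1,s)^\circ$ over the sampled ballots $s$. Then $0\le\ell\le q$, the vector $\ell$ is supported on $G$, and
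\begin{equation}\label{eq:spread}
\E\|\ell\|_1\ge\alpha/4,\qquad\E\|\ell\|_2^2\le\beta+\eta/k.
\end{equation}
For the second inequality, fix the partition and $j\in J$. Then $\ell_j$ is an average of $k$ independent variables in $[0,\eta]$ with mean at most $p_j$, so $\E\ell_j^2\le p_j^2+\eta p_j/k$.

The strategy $\sigma_1$ is nearly a best reply to $T$. Indeed, let $V_T(u)=\max_{s\in S}u\cdot f(s,T)$. Given the partition, each of the $N$ variables $u_1\cdot f(s,T)$ is an average of $k$ independent variables in $[0,1]$, and its mean is at most $u_1\cdot p=\E[u_1\cdot q]$. The maximal inequality that follows from Hoeffding's lemma gives
\begin{equation}\label{eq:regret}
\E\bigl[V_T(u_1)-u_1\cdot q\bigr]\le\sqrt{\ln N/(2k)}\le\xi.
\end{equation}

Now consider an observer who is told only $A_2$ and $T$. As long as some unexamined $j\notin A_2$ lies in $G$ with conditional probability greater than $\xi$, given all he knows, he \emph{examines} the least such $j$. He then learns whether $j\in G$, and learns $\lfloor u_1(j)/\xi\rfloor$. Let $Z$ be the set of alternatives that he has examined when he stops.

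\begin{lemma}\label{lem:pin}
$\E|Z|\le k\ln N+\ln(6M)$.
\end{lemma}

\begin{proof}
In the unconditioned colouring, given $A_2$, the bits $\one_G(j)$ for $j\notin A_2$ are independent with a common mean $\pi\le1/M$. (The same holds with $A_1$ in place of $A_2$.) At each stage let $\Phi\ge0$ be the relative entropy of the observer's conditional law of the unexamined bits with respect to independent bits of mean $\pi$.

We conditioned the colouring on an event of probability at least $1/(6M)$. By the chain rule, knowing only $A_2$ therefore gives $\E\Phi\le\ln(6M)$. Learning a variable raises the expectation of $\Phi$ by its conditional mutual information with the bits, which is at most the logarithm of its number of values. Hence initially $\E\Phi\le\ln(6M)+k\ln N$.

Suppose he examines a bit of conditional mean $a>\xi$. By the chain rule, learning and removing this bit lowers $\Phi$, in conditional expectation, by
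\[
a\ln\frac a\pi+(1-a)\ln\frac{1-a}{1-\pi}\ge\xi\ln M-\ln2.
\]
Learning the rounded utility then raises it by at most $\ln(1+1/\xi)$ in conditional expectation. By~\eqref{eq:M}, each examination lowers $\Phi$ by at least $1$ in conditional expectation. Summing over the at most $n$ stages proves the lemma.
\end{proof}

Outside $Z$, the compromises look to the observer like best alternatives of player~1. A near-best reply to $T$ therefore cannot put much weight on them.

\begin{lemma}\label{lem:out}
$\E\,q(G\setminus Z)\le\alpha/8$.
\end{lemma}

\begin{proof}
Let $\bar u$ be the conditional expectation of $u_1$ given the observer's final knowledge. The lottery $q$ is a mixture of the lotteries $f(s,T)$, so $\bar u\cdot q\le V_T(\bar u)$. The observer knows $T$ and $V_T$ is convex, so Jensen's inequality gives $\E V_T(\bar u)\le\E V_T(u_1)$. With~\eqref{eq:regret} we obtain
\[
\E\bigl[(\bar u-u_1)\cdot q\bigr]\le\xi.
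\]
On $A_2$ we have $\bar u=u_1$, and on $Z$ we have $\bar u\ge u_1-\xi$. Any other $j$ lies in $A_1$ with conditional probability at least $1-\xi$, so $\bar u(j)\ge1-\xi$, whereas $u_1(j)\le1-\alpha\one_G(j)$. Hence
\[
(\bar u-u_1)\cdot q\ge\alpha\,q(G\setminus Z)-\xi.
\]
The two displays give $\E\,q(G\setminus Z)\le2\xi/\alpha=\alpha/8$.
\end{proof}

By~\eqref{eq:spread} and Lemma~\ref{lem:out}, $\E\,\ell(Z)\ge\alpha/8$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:pin} and~\eqref{eq:spread} now give
\[
\frac{\alpha^2}{64}\le\E|Z|\cdot\E\|\ell\|_2^2\le\bigl(k\ln N+\ln(6M)\bigr)\Bigl(\beta+\frac\eta k\Bigr)\le C_\eps\left(\frac{(\ln N)^2}{n}+\frac{\ln N}{\sqrt n}\right),
\]
where $C_\eps$ depends only on $\eps$. So $\ln N/\sqrt n$ is bounded below by a positive constant depending only on $\eps$. \qed

\section{Halving with lottery offers}\label{sec:front}

This section proves Theorem~\ref{th:front}. A point of the frontier is a mixture of two alternatives, so we let the proposer offer a mixture of two halving games. One of the two alternatives may be worse for a player than $d$. His quit lottery must then be worse than $d$ too, and we base it on what his opponent likes.

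This creates a difficulty. An opponent with several best alternatives can correlate the one he names with his plans, and Lemma~\ref{lem:noquit} needs a bound for \emph{every} pair of used ballots. We therefore have each player $i$ name a lottery $z_i$ that is almost best for him. Small side payments, made in probability, force all his used choices of $z_i$ to have almost the same value to the opponent.

\subsection{The mechanism}

Let $K=\lceil12/\eps\rceil$, $\rho=1/K$ and $\Theta=\{0,\rho,\dots,1\}$. Let $\Lambda$ be the set of multiples of $\rho^2$ in $[0,n]$. The parameter $\tau>0$ is sufficiently small in terms of $n$ and $K$, and the constants in bounds of the form $O(\tau^a)$ depend only on $n$ and $K$. A ballot of player $i$ consists of
\begin{itemize}
\item a favourite $t_i\in[n]$;
\item an \emph{offer}: a weight $w\in\Theta$, two pairs of \emph{levels} $\theta,\theta'\in\Theta^2$, and a proposer plan for each of the two pairs;
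\item a responder plan for every pair in $\Theta^2$;
\item a \emph{list} of $K$ entries $(a_k,m_k)\in[n]\times\Lambda$;
\item a \emph{probe} $j_i\in[n]$, a \emph{grade} $\gamma_i\in\Lambda$, and a \emph{hiding place} $g_i\in[n]$.
\end{itemize}
A pair has one level for each player, and is written on a ballot as (own level, opponent's level). The list defines the lottery
\[
z_i=d+\frac1K\sum_{k=1}^K\exp(-\tau^4km_k)\,(e_{a_k}-d).
\]
With $X_i$ as before, the game at the pair $\theta$ has the quit lotteries
\[
Y_i(h)=(1-\rho)\bigl(\theta_iz_i+(1-\theta_i)z_{-i}\bigr)+\rho X_i(h/H).
\]

The \emph{bid} of player $i$ is $w\theta_{-i}+(1-w)\theta'_{-i}$, the average level that he offers to his opponent. The higher bidder proposes, with ties broken by a fair coin. The game at his pair $\theta$ is played with probability $w$, and the game at $\theta'$ otherwise. Call the resulting lottery $f^{\rm main}$. The lottery $f^{\rm trial}$ draws uniformly one of $t_1,t_2,z_1,z_2$ and the submitted plans, and a plan is again played against the dummy. The outcome is
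\[
f=(1-2\rho)f^{\rm main}+\rho f^{\rm trial}+\rho d+\sum_{i=1,2}\bigl(\tau P_i+\tau^2Q_i+\tau^3R_i\bigr),
\]
where
\begin{align*}
P_i&=\one\{j_i=g_{-i}\}\,(z_i-z_{-i}),\\
Q_i&=2\gamma_i(e_{t_i}-e_{j_i})-\gamma_i^2(e_{t_i}-d),\\
R_i&=-\bigl|\{k:a_k=j_{-i},\ m_k<\gamma_{-i}\}\bigr|\,(e_{t_i}-d).
\end{align*}
The entries in $R_i$ are those of player $i$'s list, and we say that the counted entries are \emph{fined}. The coordinates of each of these three vectors sum to zero, so the term $\rho d$ makes $f$ a lottery for small $\tau$. The mechanism is anonymous, it embeds all the games above, and its ballot length is $O(K^2\sqrt n)$.

\subsection{Proof of Theorem~\ref{th:front}}

Suppose a mixed Nash equilibrium has payoffs $x$, and a lottery $y$ has $u_i(y)>x_i+12\rho$ for both $i$. Neither utility is constant. Rescale each to have minimum $0$ and maximum $1$, which preserves the equilibrium and these inequalities. Then $\Delta_i:=1-u_i(d)\in[1/n,1]$.

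The vector $e_{t_i}$ enters $f$ with a positive coefficient, because the trial outweighs the side payments. So every used favourite has $u_i(t_i)=1$. Likewise $z_i$ enters $f$ with a coefficient in $(0,1]$ that does not depend on the list. Given the rest of a used ballot, let $W$ be the expectation of this coefficient. The payoff is additive over the entries of the list, so the $k$th entry $(a,m)$ maximizes
\begin{equation}\label{eq:entry}
\frac WK\exp(-\tau^4km)\bigl(u_i(a)-u_i(d)\bigr)-\tau^3\Delta_i\Pr[j_{-i}=a,\ \gamma_{-i}>m].
\end{equation}
The entry $(t_i,n)$ is never fined. Comparison with it shows that in every used ballot
\begin{equation}\label{eq:top}
u_i(a_k)>u_i(d)\ \text{ for all }k,\qquad u_i(z_i)\ge1-O(\tau^4).
\end{equation}

\begin{lemma}\label{lem:probe}
Each player probes each alternative with probability at least $\rho/(2n)$.
\end{lemma}

\begin{proof}
Player $i$ can keep a used favourite and list, offer only the pair with $\theta_i=0$ and $\theta_{-i}=1$, and quit as early as possible in all plans. If he proposes, both quit lotteries put weight $1-\rho$ on $z_{-i}$. If he responds, the opponent's bid is $1$, and his own quit lottery puts weight $1-\rho$ on $z_i$. By~\eqref{eq:top} this deviation yields at least $\E u_i(z_{-i})-4\rho$. Since $x_i<1-12\rho$, we have $\E u_i(z_{-i})\le1-\rho$ for both $i$. So each of the nonnegative functions
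\[
\varphi(j)=\E\bigl[\one\{j_2=j\}(1-u_1(z_2))\bigr],\qquad
\psi(j)=\E\bigl[\one\{g_1=j\}(1-u_2(z_1))\bigr]
\]
has maximum at least $\rho/n$.

By~\eqref{eq:top}, the hiding place $g$ contributes $\tau(-\varphi(g)+O(\tau^4))$ to the payoff of player~1. Hence each of his used hiding places has $\varphi(g)\le\min\varphi+O(\tau^4)$. The probe $j$ contributes $\tau(\psi(j)+O(\tau))$ to the payoff of player~2. Hence each of his used probes has $\psi(j)>0$, and so is a used hiding place of player~1. A maximizer of $\varphi$ is a used probe. Therefore $\min\varphi\ge\rho/n-O(\tau^4)$, and $\Pr[j_2=j]\ge\varphi(j)\ge\rho/(2n)$ for all $j$. The argument for player~1 is symmetric.
\end{proof}

\begin{lemma}\label{lem:same}
If $z_i$ and $z_i'$ come from two used ballots of player $i$, then $|u_{-i}(z_i)-u_{-i}(z_i')|\le6\rho$.
\end{lemma}

\begin{proof}
Take $i=1$, and put $c(j)=(1-u_2(j))/\Delta_2\in[0,n]$. Then
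\[
u_2(Q_2)=\Delta_2\bigl(c(j_2)^2-(\gamma_2-c(j_2))^2\bigr).
\]
Apart from $\tau^2Q_2$, the grade $\gamma_2$ affects only $\tau^3R_1$. Some grade is within $\rho^2/2$ of $c(j_2)$. So for small $\tau$ every used ballot of player~2 has $|\gamma_2-c(j_2)|\le\rho^2$.

Every used entry $(a,m)$ of player~1 has $m\ge c(a)-\rho^2$. Otherwise it is fined whenever $a$ is probed, at an expected cost of at least $\tau^3\rho/(2n^2)$ by Lemma~\ref{lem:probe}. Raising $m$ to $n$ would remove the fine at a cost of $O(\tau^4)$.

For any $a'$, the entry $(a',m')$ is never fined if $m'$ is the largest element of $\Lambda$ not exceeding $c(a')+\rho^2$. Compare a used $k$th entry $(a,m)$ with it in~\eqref{eq:entry}, and take logarithms. Writing $F(a)=\tau^{-4}\ln(u_1(a)-u_1(d))$ and using $k\rho^2\le\rho$, we get
\[
F(a)-kc(a)\ge F(a')-kc(a')-2\rho\qquad\text{whenever }u_1(a')>u_1(d).
\]
Let $(a_k)$ and $(a_k')$ be the alternatives on two used lists. By~\eqref{eq:top} we may apply this inequality to $a_k$ against $a'_{k+1}$ with index $k$, and to $a'_{k+1}$ against $a_k$ with index $k+1$. Adding the two gives $c(a'_{k+1})\le c(a_k)+4\rho$, so $u_2(a'_{k+1})\ge u_2(a_k)-4\rho$. Summing over $k<K$,
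\[
\frac1K\sum_{k=1}^Ku_2(a_k')\ge\frac1K\sum_{k=1}^Ku_2(a_k)-5\rho.
\]
These averages are within $O(\tau^4)$ of $u_2(z_1')$ and $u_2(z_1)$. Exchanging the two lists completes the proof.
\end{proof}

Let $\mu_i$ be the maximum of $u_i(z_{-i})$ over the opponent's used ballots, and put
\[
U_i(b)=(1-\rho)\bigl(b+(1-b)\mu_i\bigr)+\rho.
\]
This function is affine, its slope is in $[0,1]$, and $U_i(1)=1$. Suppose each player's favourite and list come from a used ballot, as they will in all deviations below. Then $u_i(Y_i(h))$ is strictly increasing in $h$. By~\eqref{eq:top} and Lemma~\ref{lem:same}, in the game at $\theta$,
\begin{equation}\label{eq:quit}
U_i(\theta_i)-7\rho\le u_i(Y_i(h))\le U_i(\theta_i).
\end{equation}
Call $\theta$ \emph{safe} if each player $i$ has a proposer plan for the game at $\theta$ that gives him at least $U_i(\theta_i)-7\rho$ against every used ballot.

\begin{lemma}\label{lem:safe}
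For every alternative $j$ there is a safe pair $\theta$ with $U_i(\theta_i)\ge u_i(j)-\rho$ for both $i$.
\end{lemma}

\begin{proof}
If $u_1(j)\le U_1(0)$, take $(\theta_1,\theta_2)=(0,1)$. Both quit lotteries put weight $1-\rho$ on $z_2$. By~\eqref{eq:top} and Lemma~\ref{lem:same}, either of them gives each player $i$ at least $U_i(\theta_i)-7\rho$. So it suffices to quit at step~3. The case $u_2(j)\le U_2(0)$ is symmetric.

Otherwise let $\theta_i$ be the largest level with $U_i(\theta_i)<u_i(j)$. Then $\theta_i<1$, so $U_i(\theta_i)\ge u_i(j)-\rho$. By~\eqref{eq:quit}, condition~\eqref{eq:wit} holds whichever player proposes. By Lemma~\ref{lem:noquit}, a proposer who moves towards a leaf labelled $j$ can quit at step~3, and~\eqref{eq:quit} gives the required payoff.
\end{proof}

Every point of a convex polygon is weakly dominated by a point on one of its edges. So we may assume that $y$ is supported on two alternatives $j,j'$. Round the weight of $j$ to the nearest $w\in\Theta$, and take safe pairs $\theta,\theta'$ for $j,j'$ from Lemma~\ref{lem:safe}. The numbers $b_i=w\theta_i+(1-w)\theta_i'$ satisfy $U_i(b_i)\ge u_i(y)-2\rho$.

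Assume without loss of generality that $b_1\le b_2$. Let player~1 offer $(w,\theta,\theta')$ with his safe plans, and quit at once in every responder plan. His bid is $b_2$. If he proposes, he gets at least $U_1(b_1)-7\rho$. If he responds, the average level offered to him is at least $b_2\ge b_1$, and~\eqref{eq:quit} gives the same bound. The terms of $f$ other than $f^{\rm main}$ cost him at most $2\rho+O(\tau)$. Hence
\[
x_1\ge U_1(b_1)-10\rho\ge u_1(y)-12\rho,
\]
a contradiction. Since $12\rho\le\eps$, the theorem follows. \qed

\section{Discussion}\label{sec:dis}

\subsection{Pure equilibria}

Unlike the mechanism of~\cite{BS}, ours need not have a pure equilibrium. A standard fooling-set argument, in the spirit of~\cite{Se07}, shows that this is unavoidable with short ballots. We include it for comparison.

\begin{proposition}
Let $\eps<\frac12$. Suppose that for all utilities an anonymous mechanism has a pure Nash equilibrium, and all its pure Nash equilibria are $\eps$-Pareto efficient. Then its ballot length is at least $0.29n-1$.
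\end{proposition}

\begin{proof}
For each balanced partition choose $u=\one_{A_1}+\lambda\one_G$ with $v(u)=\frac12$, and a pure equilibrium for the utilities $(u,\one-u)$. Its payoffs are $(\frac12,\frac12)$. If two partitions, with vectors $u$ and $u'$, receive the same profile, then this profile is an equilibrium for $(u,\one-u')$ with the same payoffs. Efficiency forces $A_1\cap A_2'=\emptyset$. So for each profile there is a set $B$ such that all partitions receiving it have $A_1\subseteq B$ and $A_2\cap B=\emptyset$. A uniformly random partition has this property with probability $(2/3)^n$. Lemma~\ref{lem:col} with $M=1$ now gives $|S|^2(2/3)^n\ge\frac13$.
\end{proof}

The saving from $n$ to $\sqrt n$ bits is thus due to the players' own randomization.

\subsection{Open questions}

Our bounds match in $n$ but not in $\eps$. The mechanisms are not neutral, since the tree treats the alternatives differently, and we do not know whether a neutral mechanism can satisfy (i) and (ii) with $o(n)$ bits. The proof of Theorem~\ref{th:front} uses the independence of the players' strategies and very small incentives. We do not know whether that theorem extends to correlated equilibria, as Theorem~\ref{th:up} does. Finally, we have not described the mixed equilibria of the approval mechanism of~\cite{BS} itself.

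\end{document}
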